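\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\usepackage{xspace}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TDS}{\textsf{TDS}\xspace}
\newcommand{\PSPACE}{\textsf{PSPACE}\xspace}
\newcommand{\DS}{\mathrm{DS}_{\lambda}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{problem}{Problem}
\hideLIPIcs
\nolinenumbers

\title{Complexity and Rationality in the Stochastic Target Discounted-Sum Problem}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Random walks and Markov chains}
\keywords{Discounted sum, Markov chains, PSPACE, Salem numbers}

\begin{document}
\maketitle

\begin{abstract}
Given a finite Markov chain with integer rewards, a discount factor $\lambda$ and a target $t$, the \emph{stochastic target discounted-sum problem} is to compute the probability that a random path has discounted sum exactly $t$. For rational data, Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi proved that this probability is rational. Their algorithm is polynomial in the numerical values of the rewards and of the denominators of $\lambda$ and $t$.

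We replace both denominators by their bit lengths. For rational data the problem is therefore solvable in polynomial time when the rewards are written in unary, and also when there are only two distinct rewards. With three rewards written in binary, comparing the probability with a threshold is \PSPACE-complete for every fixed rational $\lambda$, and the probability can have exponentially many digits.

We then allow real discount factors and real transition probabilities. We prove that the answer always lies in the field generated by the transition probabilities if and only if $\lambda$ is transcendental or has no Galois conjugate on the unit circle. For each fixed algebraic $\lambda$ without such a conjugate, the problem is again solvable in polynomial time for unary rewards, rational transition probabilities and targets in $\Q(\lambda)$.
\end{abstract}

\section{Introduction}

\subparagraph*{Discounted sums and exact targets}
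Discounting is a standard way to turn an infinite stream of rewards into one number. Given a discount factor $\lambda\in(0,1)$ and a finite set of rewards $\Sigma\subset\Z$, the stream $w=d_0d_1\cdots\in\Sigma^\omega$ is worth $\DS(w):=\sum_{i\ge0}d_i\lambda^i$. Optimizing this quantity is well understood, but prescribing its value is not. For rational $\lambda$ and $t$, no algorithm is known that decides whether the language
\[
L_t:=\{w\in\Sigma^\omega\mid \DS(w)=t\}
\]
is empty. This is the \emph{target discounted-sum problem} (\TDS)~\cite{BHO,Boker}.

\subparagraph*{The complexity of the stochastic problem}
Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi~\cite{BGRRV} proposed to measure $L_t$ instead of testing it for emptiness.

\begin{problem}[Stochastic \TDS~\cite{BGRRV}]\label{prob}~\\
{\bf Given:} rationals $\lambda=p/q\in(0,1)$ and $t=a/b$ in lowest terms, and a finite Markov chain $C$ with rational transition probabilities and rewards in $\Sigma\subset\Z$.\\
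{\bf Compute:} the probability $\Pr_C(L_t)$.
\end{problem}

They showed that $\Pr_C(L_t)$ is rational, and computed it in time polynomial in $|C|\cdot|\Sigma|\cdot bq^2\mu$, where $\mu:=\max_{d\in\Sigma}|d|$. This bound is exponential in the bit length of each of $b$, $q$ and $\mu$. In particular, it is exponential for $\Sigma=\{0,1\}$.

We show that two of the three exponentials can be removed and that the third cannot. Put $\Delta:=\max\Sigma-\min\Sigma$. Our algorithm (\cref{thm:main}) runs in time polynomial in the binary size of the input and in $\Delta/(q-p)$, which is at most $2\mu$. So Problem~\ref{prob} is solvable in polynomial time for unary rewards, with $\lambda$ and $t$ in binary. By rescaling, the same holds for any two binary rewards. With three binary rewards the threshold problem is \PSPACE-complete for every fixed rational $\lambda$, and the answer can be exponentially long (\cref{thm:hard}).

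Like the algorithm of~\cite{BGRRV}, ours builds a safety automaton that stores the value which the remaining rewards must produce. The saving comes from two observations. First, the values that can be stored at any one time differ by integer multiples of $q$. Second, if the target has positive probability in a chain with $n$ states, then their common residue is eventually periodic in time, with period at most $n$. Hence either the automaton is small or the answer is $0$.

\subparagraph*{Irrational discount factors}
The rationality theorem of~\cite{BGRRV} assumes that $\lambda$ is rational. We determine how far it extends (\cref{thm:dichotomy}). Call $\lambda$ \emph{hyperbolic} if it is transcendental, or algebraic with no Galois conjugate of modulus one. Rationals and quadratic irrationals in $(0,1)$ are hyperbolic. Reciprocals of Salem numbers are not; an example is the root $0.5806\ldots$ of $x^4-x^3-x^2-x+1$.

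For hyperbolic $\lambda$ and every real target, $\Pr_C(L_t)$ lies in the field generated by the transition probabilities. For \emph{every} other $\lambda$ we construct a family of chains, with transition probabilities affine in a real parameter $z$, for which $\Pr(L_0)$ is not a rational function of $z$. It lies outside $\Q(z)$ for all but countably many $z$. The construction turns the conjugates on the unit circle into a random walk whose return probabilities tend to zero, but not exponentially fast.

\subparagraph*{\TDS objectives in MDPs and games}
For rational data, the smaller automaton also improves the synthesis results of~\cite{BGRRV} (\cref{thm:games}). The least probability of $L_t$ in a Markov decision process (MDP) can be computed within the same time bound as for Markov chains. In turn-based stochastic games, the memory bound for an optimal finite-memory maximizer drops from $O(bq^2\mu)$ to $O(b(1+\Delta/(q-p)))$.

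\subparagraph*{More related work}
The values stored by our automaton are the \emph{gaps} of Boker, Henzinger and Otop~\cite{BHO}. They analysed the denominators of gaps to decide \TDS for eventually periodic words, and to place the finite-word version in \PSPACE. \PSPACE-hardness is known for related non-stochastic problems with integer multipliers~\cite{JK,CCZ}. Most closely, Tang, Zhang and Xia~\cite{TZX} prove it for \TDS with $\lambda=1/q$, $q\ge3$, and a constant number of weights. They implement a queue by letting one reward cancel a much later one. Our reduction uses the same device, with three rewards and an arbitrary rational $\lambda$.

The link between atoms and degeneracy (\cref{lem:rigid}) is familiar from the theory of perpetuities~\cite{AB}, and appears in~\cite{BGRRV} as a zero--one law for strongly connected chains. Hyperbolicity is known to govern the regularity of \emph{finite} representations. Mercat~\cite{Mercat} showed that equality of finite base-$\beta$ expansions is recognizable by an automaton for all finite digit sets exactly when $\beta$ has no conjugate of modulus one. Our use of the places of $\Q(\lambda)$, and \cref{lem:steer}, are in the spirit of that work. Non-regularity of a language does not by itself make its generating functions non-rational, so our negative result needs a further argument. One ingredient of it adapts the expand-and-rediscretize method from the theory of self-similar tilings~\cite{Kenyon,Solomyak}.

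\section{Preliminaries}

\subparagraph*{Words}
The discounted sum of a finite word $u=d_0\cdots d_{j-1}$ is $\DS(u):=\sum_{i<j}d_i\lambda^i$. The \emph{residual} of $t$ after $u$ is
\begin{equation}\label{eq:res}
t_u:=\frac{t-\DS(u)}{\lambda^{j}}=\lambda^{-j}t-\sum_{i=1}^{j}d_{j-i}\lambda^{-i}.
\end{equation}
Thus $t_{ud}=(t_u-d)/\lambda$, and $\DS(uw)=t$ if and only if $\DS(w)=t_u$. For $k\ge1$, we say that a real number $t$ \emph{has period $k$} if $(1-\lambda^k)t\in\Z[\lambda]$. The discounted sum of an eventually periodic word $u_1u_2^\omega$ over $\Z$ has period $|u_2|$. As in~\cite{BGRRV}, $L_t^{<\infty}$ is the set of words in $L_t$ whose suffixes have only finitely many distinct discounted sums.

\subparagraph*{Automata}
A \emph{safety automaton} $\A$ is a complete deterministic automaton, possibly infinite, with an absorbing state $\bot$. Its other states are \emph{safe}. The language $L(\A)$ consists of the infinite words whose run avoids $\bot$.

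\subparagraph*{Markov chains}
A \emph{Markov chain} (MC) $C$ is a finite directed multigraph with an initial state, in which each edge $e$ has a label $d(e)$ and a real probability $P(e)>0$. The probabilities of the edges leaving each state sum to $1$. Labels lie in $\Sigma$ unless stated otherwise. We write $\Pr_C$ for the induced measure on infinite paths, or $\Pr_s$ when the initial state is $s$, and apply $\DS$ and languages to paths through their labels.

Let $\Q(C)$ be the field generated by the transition probabilities. We call $C$ \emph{rational} if $\Q(C)=\Q$. The \emph{size} of an instance is its length with all numbers in binary.

\begin{proposition}[see {\cite[Chap.~10]{BK}}]\label{prop:product}
If $\A$ is a finite safety automaton, then $1-\Pr_C(L(\A))$ is the probability of reaching $\bot$ in the product $C\times\A$. It is obtained from a nonsingular linear system over $\Q(C)$, indexed by the safe product states that can reach $\bot$. Hence $\Pr_C(L(\A))\in\Q(C)$, and for rational $C$ it is computable in time polynomial in the sizes of $C$ and $\A$.
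\end{proposition}

\subparagraph*{Number fields}
The following facts~\cite{Cassels} are used only in \cref{sec:real} and the appendix. For each place $v$ of a number field $K$, let $|\cdot|_v$ be the absolute value that extends the usual or a $p$-adic absolute value of $\Q$, and let $K_v$ be the completion. Finite products of completions carry the norm $\|x\|:=\max_v|x_v|_v$ and a Haar measure, and contain $K$ diagonally.

Let $V$ be a finite set of places containing the archimedean ones. The ring $\mathcal O_V:=\{x\in K\mid |x|_v\le1\text{ for all }v\notin V\}$ is a \emph{lattice} in $\prod_{v\in V}K_v$. That is, bounded sets contain finitely many of its points, and there is a \emph{covering radius} $R>0$ such that every point of the product is within distance $R$ of $\mathcal O_V$. By the product formula, multiplication by a unit of $\mathcal O_V$ preserves the Haar measure of the product.

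\section{The stochastic \TDS problem for rational discount factors}\label{sec:rational}

The following two theorems describe the complexity of Problem~\ref{prob}.

\begin{theorem}[Upper bound]\label{thm:main}
Let $C$ be a rational MC over $\Sigma\subset\Z$, and let $\lambda=p/q\in(0,1)$ and $t=a/b$ be in lowest terms. Then $\Pr_C(L_t)$ is computable in time polynomial in the size of the instance and in $\Delta/(q-p)$. In particular, it is computable in polynomial time if the rewards are given in unary. It is also computable in polynomial time if $|\Sigma|\le2$.
\end{theorem}

\begin{theorem}[Binary rewards]\label{thm:hard}
Given an instance of Problem~\ref{prob} and a rational threshold, all in binary, deciding whether $\Pr_C(L_t)$ exceeds the threshold is in \PSPACE. Moreover, for every fixed rational $\lambda=p/q\in(0,1)$:
\begin{enumerate}
\item deciding whether $\Pr_C(L_0)>0$ is \PSPACE-hard, even if $|\Sigma|=3$;
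\item for each $m\ge1$ there is an MC $C$ with $O(m)$ states, transition probabilities in $\{\frac13,1\}$, $|\Sigma|=3$ and $\Delta\le q^{2m}$, such that $\Pr_C(L_0)=3^{-m2^m}$.
\end{enumerate}
\end{theorem}

We define the automaton behind \cref{thm:main} for all real $\lambda\in(0,1)$ and $t$, since \cref{sec:real} uses it too.

\begin{definition}[Residual automaton]
An \emph{envelope} is a bounded set $A\subset\R$ that contains the discounted sums of all eventually periodic words over $\Sigma$. The automaton $\A_t$ of an envelope $A$ starts in $t$ if $t\in A$, and in $\bot$ otherwise. On the letter $d$ it moves from $x\in A$ to $(x-d)/\lambda$ if this number is in $A$, and to $\bot$ otherwise. Only the reachable safe states are kept.
\end{definition}

The first building block says that any envelope gives the right probability, and that the size of the chain restricts the targets of positive probability.

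\begin{proposition}\label{prop:correct}
Let $\lambda\in(0,1)$ and $t$ be real, fix an envelope, and let $C$ be an MC with $n$ states.
\begin{enumerate}
\item $L(\A_t)\subseteq L_t$ and $\Pr_C(L(\A_t))=\Pr_C(L_t)$.
\item If $\Pr_C(L_t)>0$, then $t$ has a period $k\le n$.
\item If $\A_t$ is finite, then $L(\A_t)=L_t^{<\infty}$.
\end{enumerate}
\end{proposition}

For $\lambda=p/q$ we use
\begin{equation}\label{eq:env}
A:=\Bigl\{x\in\Q\Bigm| \tfrac{\min\Sigma}{1-\lambda}\le x\le\tfrac{\max\Sigma}{1-\lambda}\text{ and the denominator of $x$ is coprime to }p\Bigr\}.
\end{equation}
This is an envelope: the denominator of a number with period $k$ divides $q^i(q^k-p^k)$ for some $i$, and is thus coprime to $p$. The second building block bounds the automaton in terms of the period. Put $J:=\lfloor\log_2b\rfloor$ and $\Delta_\lambda:=1+\Delta/(q-p)$.

\begin{proposition}\label{prop:size}
Let $\lambda=p/q$ and $t=a/b$ be in lowest terms, and use the envelope~\eqref{eq:env}. All safe states of $\A_t$ lie in $\frac1b\Z$. If $t$ has period $k$, there are at most $(k+J+1)\Delta_\lambda$ of them.
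\end{proposition}

\begin{proof}[Proof of \cref{thm:main}]
Let $C$ have $n$ states. Explore $\A_t$ from its initial state, and stop if more than $(n+J+1)\Delta_\lambda$ safe states are found. The states lie in $A\cap\frac1b\Z$, so they have polynomial bit length. If the exploration is stopped, then $t$ has no period $k\le n$ by \cref{prop:size}, and the answer is $0$ by \cref{prop:correct}(2). Otherwise we have constructed $\A_t$, and we conclude by \cref{prop:correct}(1) and \cref{prop:product}.

If $\Sigma=\{d,d'\}$ with $d<d'$, replace the rewards by $0$ and $1$, and the target by $(t-d/(1-\lambda))/(d'-d)$. The new instance has the same answer, polynomial size, and $\Delta=1$.
\end{proof}

It remains to prove the two propositions and \cref{thm:hard}.

\subsection{Targets of positive probability have short periods}

Call a state \emph{rigid} if all infinite paths starting from it have the same discounted sum.

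\begin{lemma}\label{lem:rigid}
In an MC with real labels, for any $\lambda\in(0,1)$ and $t\in\R$, almost every path with discounted sum $t$ visits a rigid state.
\end{lemma}
\begin{proof}
A non-rigid state $s$ has two paths with different sums. Take prefixes of them so long that no extension of the first has the same sum as an extension of the second. Every event $L_x$ misses one of the two cylinders, so $\sup_x\Pr_s(L_x)<1$. As there are finitely many states, there is an $\varepsilon>0$ such that $\Pr_s(L_x)\le1-\varepsilon$ for all non-rigid $s$ and all $x$.

Given a prefix with label word $u$ and last state $s$, the conditional probability of $L_t$ is $\Pr_s(L_{t_u})$. By L\'evy's zero--one law, these conditional probabilities tend to $1$ along almost every path in $L_t$. Once they exceed $1-\varepsilon$, the current state is rigid.
\end{proof}

\begin{proof}[Proof of \cref{prop:correct}]
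The residuals along an accepted word are bounded, so $t-\DS(u)=\lambda^{|u|}t_u$ tends to $0$ along its prefixes $u$. Hence $L(\A_t)\subseteq L_t$.

Consider a path with sum $t$ that visits a rigid state, and a prefix that includes this visit. Every extension of the prefix has sum $t$. Extend it by always taking one fixed outgoing edge at each state. The resulting label word has the form $u_1u_2^\omega$ with $|u_2|\le n$, so $t$ has a period $k\le n$. Since the prefix can be arbitrarily long, every residual along the original path is the sum of an eventually periodic word. Thus the path is accepted. With \cref{lem:rigid}, this proves (1) and (2).

For (3), the run on an accepted word lists the sums of its suffixes, so $L(\A_t)\subseteq L_t^{<\infty}$ when $\A_t$ is finite. Conversely, let $d_0d_1\cdots\in L_t^{<\infty}$ have suffix sums $x_0,x_1,\ldots$. For each $i$ there are $j'>j\ge i$ with $x_j=x_{j'}$. Then $x_i=\DS(d_i\cdots d_{j-1}(d_j\cdots d_{j'-1})^\omega)\in A$, so the word is accepted.
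\end{proof}

\subsection{Counting residuals}

\begin{proof}[Proof of \cref{prop:size}]
An element of $\Z[1/p]$ whose denominator is coprime to $p$ is an integer. By~\eqref{eq:res} we have $bt_u\in\Z[1/p]$, which gives the first claim.

Consider the additive group $q\Z[1/p]$. By~\eqref{eq:res}, the residual after a word of length $j$ lies in the coset of $\lambda^{-j}t$. If $t$ has period $k$, then $b$ divides $q^i(q^k-p^k)$ for some $i$. No prime occurs in $b$ with exponent above $J$, so we can take $i=J$. For $j\ge J+1$ it follows that
\[
\lambda^{-j-k}t-\lambda^{-j}t=\frac{a\,q^{j}(q^k-p^k)}{b\,p^{j+k}}\in q\Z[1/p].
\]
Thus all residuals lie in the $k+J+1$ cosets given by $j=0,\ldots,J+k$.

Let $x,x'\in A$ lie in the same coset, say $x-x'=qy/p^i$ with $y\in\Z$. This difference has denominator coprime to $p$, so it is an integer. Hence $p^i$ divides $y$, and $x-x'\in q\Z$. The set $A$ lies in an interval of length $\Delta/(1-\lambda)=q\Delta/(q-p)$. Each coset therefore contains at most $\Delta_\lambda$ of its points.
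\end{proof}

\subsection{Three binary rewards}

\begin{proof}[Proof of \cref{thm:hard}]
By \cref{prop:size}, the states of $C\times\A_t$ have names of polynomial length, and any bit of an explicit description of this product can be computed in polynomial space. Graph reachability, solving nonsingular rational linear systems and comparing rationals are in $\mathsf{NC}$, hence in polylogarithmic space~\cite{Cook}. We apply these algorithms to the exponentially large product, recomputing its bits on demand. This decides the threshold problem in polynomial space.

For the lower bounds we use \emph{queue machines}. Such a machine has a finite control with a state $\mathsf{halt}$, and a queue of exactly $m$ bits, initially $0^m$; here $m$ is given in unary. In a control state $c\ne\mathsf{halt}$, it removes the front bit $y$, appends a bit $x(c,y)$, and enters a state $\mathrm{next}(c,y)$. It \emph{accepts} if it reaches $\mathsf{halt}$ with queue $0^m$.

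Acceptance is \PSPACE-hard. Indeed, take a deterministic Turing machine with $m$ binary cells that first writes its input and erases its tape before accepting. One pass of $m$ steps through the queue simulates one move, with the machine state, the head position and the position within the pass kept in the control.

Given a queue machine, put $g:=2m-1$ and $\Sigma:=\{0,p^g,-q^g\}$. The states of $C$ are the control states and the pairs $(c,y)$ with $c\neq\mathsf{halt}$. Its edges are as follows.
\begin{itemize}
\item Each $c\ne\mathsf{halt}$ has three edges of probability $\frac13$. For $y\in\{0,1\}$, one leads to $(c,y)$ with label $-yq^g$. The third, the \emph{abort} edge, leads to $\mathsf{halt}$ with label $p^g$.
\item Each $(c,y)$ has a single edge, to $\mathrm{next}(c,y)$, with label $x(c,y)p^g$.
\item The state $\mathsf{halt}$ has a single loop, with label $0$.
\end{itemize}
Almost every path reaches $\mathsf{halt}$. Suppose that it does so after $T$ two-step rounds, in which it guesses the bits $y_0,\ldots,y_{T-1}$ and appends $x_0,\ldots,x_{T-1}$, possibly followed by an abort. Put $x_i=y_i=0$ for all other $i\in\Z$. Let $\epsilon=1$ if the path aborts and $\epsilon=0$ otherwise. Since $p^g\lambda^{2i+1}=q^g\lambda^{2(i+m)}$, its discounted sum is
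\[
q^g\Bigl(\epsilon\lambda^{2T+g}+\sum_{i\ge0}(x_{i-m}-y_i)\lambda^{2i}\Bigr).
\]
As $g$ is odd, the bracket is a polynomial in $\lambda$ with coefficients in $\{-1,0,1\}$. A nonzero polynomial of this kind has no rational root in $(0,1)$. So the sum vanishes exactly when $\epsilon=0$ and $y_i=x_{i-m}$ for all $i\ge0$. For $i<T$ these equations say that every guess is the true front bit. For $i\ge T$ they say that the final queue is $0^m$. Hence $\Pr_C(L_0)=3^{-T}$ if the machine accepts in $T$ steps, and $\Pr_C(L_0)=0$ if it does not accept. This proves (1).

For (2), take the machine that increments its queue as a binary counter in each pass, and halts on overflow. Its control stores a position and a carry bit, and it accepts in $m2^m$ steps. Finally, $\Delta=p^g+q^g\le q^{2m}$.
\end{proof}

\section{The stochastic \TDS problem for real discount factors}\label{sec:real}

We now show that hyperbolicity is exactly the condition under which $\Pr_C(L_t)$ always belongs to $\Q(C)$.

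\begin{theorem}[Rationality dichotomy]\label{thm:dichotomy}
Let $\lambda\in(0,1)$ be real.
\begin{enumerate}
\item If $\lambda$ is hyperbolic, then $\Pr_C(L_t)\in\Q(C)$ for every MC $C$ with integer rewards and every $t\in\R$. If $\lambda$ is moreover algebraic and fixed, $C$ is rational, and $t\in\Q(\lambda)$ is given by its rational coordinates in the power basis, then $\Pr_C(L_t)$ is computable in time polynomial in the size of the instance and in $\mu$.
\item If $\lambda$ is not hyperbolic, there is a family of MCs $C_z$, $0<z<z_0$, such that $z\mapsto\Pr_{C_z}(L_0)$ is not a rational function. The chains share one graph with integer rewards, and their transition probabilities are affine functions of $z$ with rational coefficients. Furthermore:
\begin{enumerate}
\item $\Pr_{C_z}(L_0)\notin\Q(C_z)$ for all but countably many $z$;
\item for every $k\ge1$ and all sufficiently large integers $m$, the number $\Pr_{C_{1/m}}(L_0)$ is not a rational with denominator at most $m^k$.
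\end{enumerate}
\end{enumerate}
\end{theorem}

The probability of an $\omega$-regular language in $C_z$ is a rational function of $z$. So in case (2), no $\omega$-regular language has the same probability as $L_0$ in every MC, and the approach of~\cite{BGRRV} cannot be extended.

For algebraic $\lambda$ we write $K:=\Q(\lambda)\subset\R$ and $D:=[K:\Q]$.

\subsection{Hyperbolic discount factors}

\begin{proof}[Proof of \cref{thm:dichotomy}(1)]
Suppose that $\lambda$ is transcendental, and let the envelope $A$ consist of the sums of the eventually periodic words. The generating series of such a word is a rational function over $\Q$, so distinct eventually periodic words have distinct sums. If $t\in A$, let $w$ be the one with sum $t$. Then $t_u\in A$ forces $u$ to be a prefix of $w$, and $t_u$ is the sum of one of the finitely many suffixes of $w$. Hence $\A_t$ is finite, as it also is when $t\notin A$. \Cref{prop:product,prop:correct} give the claim.

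Now let $\lambda$ be algebraic and hyperbolic. Let $A$ be the set of $x\in K$ such that, at every place $v$ with $|\lambda|_v<1$,
\[
|x|_v\le\frac{\mu}{1-|\lambda|_v}\ \text{ if $v$ is archimedean},\qquad |x|_v\le1\ \text{ otherwise}.
\]
The inclusion $K\subset\R$ is such a place, so $A$ is bounded. At each such place, the series of an eventually periodic word converges to the element of $K$ given by the geometric sum formula. So $A$ is an envelope.

If $t$ has no period, then $\Pr_C(L_t)=0$ by \cref{prop:correct}(2). Let $t$ have period $k$, so that $t\in K$. Let $J_t\ge0$ be least such that $|\lambda^{-J_t}t|_v\le1$ at all places with $|\lambda|_v>1$. Call two lengths $j,j'$ \emph{equivalent} if $j=j'$, or if $j,j'\ge J_t$ and $j\equiv j'\pmod k$. There are $J_t+k$ classes. Let $x,x'$ be safe states reached by words of equivalent lengths $j,j'$. By~\eqref{eq:res},
\[
x-x'=(\lambda^{-j}-\lambda^{-j'})t+\sum_{i\ge1}e_i\lambda^{-i},
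\]
where the sum is finite and the $e_i$ are integers with $|e_i|\le2\mu$. We bound this difference at each place $v$.
\begin{itemize}
\item Let $|\lambda|_v<1$. Since $x,x'\in A$, we have $|x-x'|_v\le2\mu/(1-|\lambda|_v)$ if $v$ is archimedean, and $|x-x'|_v\le1$ otherwise.
\item Let $|\lambda|_v>1$. The displayed formula gives $|x-x'|_v\le2+2\mu/(|\lambda|_v-1)$ if $v$ is archimedean, and $|x-x'|_v\le1$ otherwise.
\item Let $|\lambda|_v=1$. By hyperbolicity, $v$ is non-archimedean. As $k$ divides $j-j'$ and $t$ has period $k$, we have $x-x'\in\Z[\lambda,\lambda^{-1}]$. So $|x-x'|_v\le1$.
\end{itemize}
Thus $x-x'$ is an algebraic integer whose conjugates are all $O(1+\mu)$. The integers of $K$ form a lattice of rank $D$. Hence $\A_t$ has at most $c_\lambda(J_t+k)(1+\mu)^D$ safe states, where $c_\lambda$ depends only on $\lambda$. \Cref{prop:product,prop:correct} give $\Pr_C(L_t)\in\Q(C)$.

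For fixed $\lambda$, the number $J_t$ is at most linear in the bit length of $t$. Membership in $A$ is decidable in polynomial time, by computing valuations at fixed prime ideals and comparing algebraic numbers of bounded degree. We run the algorithm of \cref{thm:main} with the cut-off $c_\lambda(J_t+n)(1+\mu)^D$, where $n$ is the number of states of $C$. Every state found is reached by a word whose length is at most the cut-off, so it has polynomial bit length by~\eqref{eq:res}.
\end{proof}

\subsection{Conjugates on the unit circle}

Let $\lambda$ be non-hyperbolic. The core of \cref{thm:dichotomy}(2) is a counting statement.

\begin{proposition}\label{prop:count}
There are a power $\gamma=\lambda^N$ with $N\ge1$, a finite graph $H$ with labels in $K$, and a vertex $o$ with the following property. Let $c_j$ be the number of closed paths of length $j$ at $o$ whose labels satisfy $\sum_{i<j}d_i\gamma^i=0$. Then $\sum_jc_jz^j$ is not a rational function.
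\end{proposition}

\paragraph*{Notation and two lemmas}
Let $V$ consist of the archimedean places and the places with $|\lambda|_v\ne1$. Put $\Lambda:=\mathcal O_V$; then $\lambda$ is a unit of $\Lambda$. Write
\[
\prod_{v\in V}K_v=E_<\times E_=\times E_>
\]
according to whether $|\lambda|_v$ is less than, equal to or greater than $1$, and write $x_<,x_=,x_>$ for the components of $x$. By assumption, $E_=$ is a real vector space of dimension $h>0$. Multiplication by $\lambda$ is a linear isometry of $E_=$.

Call an MC \emph{balanced} if, for some $\rho>0$, every closed path of length $j$ has probability $\rho^{-j}$. The first lemma, proved in Appendix~\ref{app}, provides balanced chains whose discounted sums are well spread.

\begin{lemma}[Bounded densities]\label{lem:smooth}
Let $(\theta,U)$ be $(\lambda,E_<)$ or $(\lambda^{-1},E_>)$. For every sufficiently large $N$ there is a strongly connected balanced MC with labels in $\Lambda$ such that, from each state, the random sum $\sum_{i\ge0}d_i\theta^{Ni}\in U$ has a bounded density with respect to Haar measure.
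\end{lemma}

Fix an $N$ that works in both cases, and put $\gamma:=\lambda^N$. Multiplication by $\gamma$ divides the Haar measure of $E_<$ by some $M>1$. By the product formula, it multiplies that of $E_>$ by $M$. We say that a word \emph{leads} from $x$ to $x'$ if applying the maps $y\mapsto(y-d)/\gamma$ for its successive letters $d$ takes $x$ to $x'$.

\begin{lemma}\label{lem:steer}
There are a finite set $\Xi\subset\Lambda$ containing $0$ and a set $\Omega\subset\Lambda$ such that:
\begin{enumerate}
\item $\Omega$ contains a sequence of distinct points $x$ along which $(x_<,x_>)\to0$;
\item for each $x\in\Omega$, some words over $\Xi$ lead from $0$ to $x$ and from $x$ to $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be a covering radius of $\Lambda$, and put $\Omega:=\{x\in\Lambda\mid\|x_<\|,\|x_>\|\le R\}$. Every point of $E_=$ is within $R$ of $x_=$ for some $x\in\Omega$. By compactness, we can choose $y^1,y^2,\ldots\in\Omega$ such that $(y^i_<,y^i_>)$ converges and $\|y^{i+1}_=\|\ge\|y^i_=\|+i$. A subsequence of the differences $y^{i+1}-y^i$ proves (1).

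Put $\Xi:=\{x-\gamma x'\mid x,x'\in\Omega,\ \|x_=-\gamma x'_=\|\le2R+1\}$. This is a bounded subset of $\Lambda$, so it is finite. The letter $x-\gamma x'$ leads from $x$ to $x'$. Let $x\in\Omega$. If $\|x_=\|\le2R+1$, one letter leads from $x$ to $0$. Otherwise, shorten the vector $\gamma^{-1}x_=$ by $R+1$, and choose $x'\in\Omega$ with $x'_=$ within $R$ of the result. Then $x-\gamma x'\in\Xi$ and $\|x'_=\|\le\|x_=\|-1$. Repeating this step leads to $0$. The same argument with $\gamma$ in place of $\gamma^{-1}$ constructs predecessors, and gives a word that leads from $0$ to $x$.
\end{proof}

\paragraph*{Slowly decaying return probabilities}

\begin{proof}[Proof of \cref{prop:count}]
Let $G$ be the MC that runs the following three chains independently and adds their labels:
\begin{itemize}
\item the chain of \cref{lem:smooth} for $\theta=\lambda$;
\item the time reversal of the chain of \cref{lem:smooth} for $\theta=\lambda^{-1}$;
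\item the one-state chain whose label is uniform on $\Xi$.
\end{itemize}
Let $H$ run two independent copies of $G$ and subtract the second label from the first. Fix a state $o'$ of $G$ and put $o:=(o',o')$. Products and time reversals of balanced chains are balanced, so $H$ is balanced, say with constant $\rho$. Both $G$ and $H$ have a strictly positive stationary distribution, the product of those of their factors. Let $\pi$ be that of $H$.

Let $W$ be the transition matrix of the following countable chain. Its states are the pairs $(s,x)$ with $s$ a state of $H$ and $x\in\Lambda$. An edge $e\colon s\to s'$ moves $(s,x)$ to $(s',(x-d(e))/\gamma)$ with probability $P(e)$. For $\hat o:=(o,0)$ we have
\[
w_j:=W^j(\hat o,\hat o)=c_j\rho^{-j}.
\]
We show that $M^jw_j$ tends to $0$, but not exponentially fast.

\textbf{Step 1: two eigenvectors of $W$.}
For a stationary run indexed by $\Z$, in which the edge from $s_i$ to $s_{i+1}$ has label $d_i$, put
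\[
Y^+:=\sum_{i\ge0}d_i\gamma^i\in E_<,\qquad Y^-:=-\sum_{i<0}d_i\gamma^i\in E_>.
\]
In $G$, conditionally on $s_0$, each of these is a sum of three independent terms. One of the terms has a bounded density: the first for $Y^+$ and the second for $Y^-$. So $Y^+$ and $Y^-$ have bounded, hence square-integrable, conditional densities.

In $H$, the densities $f^\pm_s$ of $Y^\pm$ given $s_0=s$ are therefore convolutions of two $L^2$ functions, and so they are continuous. For $s=o$ the two copies have the same density $g^\pm$, so $f_o^\pm(0)=\int(g^\pm)^2>0$.

Shifting the run by one step replaces $Y^\pm$ by $(Y^\pm-d_0)/\gamma$. By the Markov property and a change of variables,
\begin{align*}
f_s^+(y)&=M\sum_{e\colon s\to s'}P(e)\,f^+_{s'}\bigl((y-d(e))/\gamma\bigr),\\
\pi(s')f^-_{s'}(y)&=M\sum_{e\colon s\to s'}\pi(s)P(e)\,f^-_s\bigl(d(e)+\gamma y\bigr).
\end{align*}
The first sum is over the edges leaving $s$, and the second over the edges entering $s'$. Both identities hold almost everywhere, hence everywhere by continuity. Put $r(s,x):=f_s^+(x_<)$ and $l(s,x):=\pi(s)f_s^-(x_>)$. Then
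\[
M\,Wr=r,\qquad M\,lW=l,\qquad r(\hat o)>0,\qquad l(\hat o)>0.
\]

\textbf{Step 2: $M^jw_j\to0$.}
The matrix $\widetilde W(\sigma,\sigma'):=M\,W(\sigma,\sigma')\,r(\sigma')/r(\sigma)$ is stochastic on the set $\{r>0\}$. This set contains every state from which $W$ can reach $\hat o$. Hence $\hat o$ has the same communicating class $\mathcal K$ under $W$ and $\widetilde W$, and $\widetilde W^j(\hat o,\hat o)=M^jw_j$. The pointwise product $lr$ is subinvariant for $\widetilde W$, that is, $(lr)\widetilde W\le lr$.

We claim that $\mathcal K$ contains $(o,x)$ for every $x\in\Omega$. Take a word from \cref{lem:steer}(2), and pad it with zeros at the end where the residual is $0$. We can thus arrange that the first two factors of $G$ have closed paths of that length at their components of $o'$. Let both copies of $G$ follow these closed paths, while the third factor produces the word in the first copy and zeros in the second. This is a closed path of $H$ at $o$ labelled by the padded word, which proves the claim.

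By \cref{lem:steer}(1) and the continuity of $f_o^\pm$, we have $(lr)(o,x)\ge\frac12(lr)(\hat o)$ for infinitely many $x\in\Omega$. So $lr$ has infinite mass on $\mathcal K$. On a positive recurrent class, every subinvariant measure is a multiple of the stationary distribution~\cite[Chap.~5]{Seneta}, and so has finite mass. Thus $\hat o$ is transient or null recurrent for $\widetilde W$. In both cases $\widetilde W^j(\hat o,\hat o)\to0$.

\textbf{Step 3: the decay is not exponential.}
Let $S_j\subset\Lambda$ be the set of sums $\sum_{i<j}d_i\gamma^i$ over paths of $G$ of length $j\ge1$. We bound $|S_j|$ by a standard volume argument (compare~\cite{BV}). For some constant $c$, every $x\in S_j$ satisfies
\[
\|x_<\|\le c,\qquad\|x_=\|\le cj,\qquad\|\gamma^{-j}x_>\|\le c.
\]
Balls of a small fixed radius around the points of $\Lambda$ are disjoint. Those around $S_j$ lie in the region defined by the same inequalities with $c+1$ in place of $c$, which has measure $O(j^hM^j)$. Hence $|S_j|=O(j^hM^j)$.

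Let $\alpha_j(x)$ be the probability that $G$, started in $o'$, is in $o'$ after $j$ steps with sum $x$. The copies of $G$ are independent, so the Cauchy--Schwarz inequality gives
\[
w_j=\sum_{x\in S_j}\alpha_j(x)^2\ge\frac1{|S_j|}\Bigl(\sum_{x}\alpha_j(x)\Bigr)^2.
\]
The last sum is the $j$-step return probability of $o'$. It does not tend to $0$, because $o'$ has positive stationary probability in the finite chain $G$. Hence $M^jw_j\ge c'j^{-h}$ for some $c'>0$ and infinitely many $j$.

\textbf{Step 4: non-rationality.}
We finish with a classical argument (see, e.g.,~\cite{GR}). By Steps 2 and 3, the series $\Psi(z):=\sum_jM^jw_jz^j$ has radius of convergence $1$. If it were rational, it would have a pole on the unit circle. But its coefficients tend to $0$, so $(1-|z|)\Psi(z)\to0$ as $|z|\to1$ from below, which excludes such a pole. Therefore $\sum_jc_jz^j=\Psi(\rho z/M)$ is not rational.
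\end{proof}

\begin{proof}[Proof of \cref{thm:dichotomy}(2)]
Take the graph $H$ of \cref{prop:count}. Let $\delta$ be its maximal out-degree, and let $0<z<z_0:=1/(2\delta)$. Give each edge of $H$ probability $z$. Add a state $\mathsf{stop}$ with one loop labelled $0$, and a state $\mathsf{noise}$ with two equally likely loops labelled $0$ and $1$. Add an edge from $o$ to $\mathsf{stop}$ with probability $\frac12$ and label $0$. From each vertex of $H$, send the remaining probability, which is positive, to $\mathsf{noise}$ with label $0$. The initial state is $o$.

For the discount factor $\gamma$, the only rigid state is $\mathsf{stop}$. By \cref{lem:rigid}, the $\gamma$-discounted sum is $0$ with probability
\[
F(z):=\tfrac12\sum_jc_jz^j.
\]

We pass to the discount factor $\lambda$ and to integer rewards without changing this probability. First, follow each edge by $N-1$ new edges of probability $1$ and label $0$. Next, multiply all labels by a common positive integer, so that $d(e)=\sum_{i<D}a_i(e)\lambda^i$ with $a_i(e)\in\Z$ for each edge $e$. Finally, store the last $D-1$ edges in the state, and along a path $e_0e_1\cdots$ pay the integer $\sum_{i\le\min(j,D-1)}a_i(e_{j-i})$ at time $j$. This last step preserves the $\lambda$-discounted sum of every path. The resulting chain $C_z$ has $\Q(C_z)=\Q(z)$ and $\Pr_{C_z}(L_0)=F(z)$.

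The function $F$ is analytic for $|z|<2z_0$ and is not rational. So it agrees with any given rational function at only finitely many points of $(0,z_0)$. There are countably many rational functions over $\Q$, which proves (a).

For (b), linear algebra gives integer polynomials $Q_1,Q_2$ of degree at most $k$, not both zero, such that $Q_1F-Q_2$ vanishes to order at least $2k+1$ at $0$. This function is not identically zero, as $F$ is not rational. For large $m$, its value at $1/m$ is therefore nonzero and $O(m^{-2k-1})$. If $F(1/m)$ were a rational with denominator at most $m^k$, this value would have modulus at least $m^{-2k}$. That is impossible for large $m$.
\end{proof}

\section{Target discounted-sum objectives in MDPs and stochastic games}

We return to rational $\lambda=p/q$ and $t=a/b$, with $J$, $\Delta_\lambda$ and $\A_t$ as in \cref{prop:size}. We use the models of~\cite{BGRRV}. In a finite MDP, each action available at a state has a reward in $\Sigma$ and a rational distribution over successor states. In a stochastic game, the states are divided between a maximizer and a minimizer. The \emph{finite-memory value} of a language is the supremum, over finite-memory strategies of the maximizer, of the infimum of its probability over all strategies of the minimizer.

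\begin{theorem}\label{thm:games}
Let $\lambda=p/q\in(0,1)$ and $t=a/b$ be in lowest terms.
\begin{enumerate}
\item In an MDP with $n$ states, the infimum of the probability of $L_t$ over all strategies is attained by a deterministic strategy with at most $1+(n+J+1)\Delta_\lambda$ memory states. The infimum and the strategy are computable in time polynomial in the size of the instance and in $\Delta_\lambda$.
\item In a stochastic game, the finite-memory value of $L_t$ is attained by a deterministic strategy with at most $1+2b\Delta_\lambda$ memory states.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Explore $\A_t$ as in the proof of \cref{thm:main}. Suppose that the cut-off is exceeded. Any deterministic memoryless strategy induces an MC with $n$ states, in which $L_t$ has probability $0$. Such a strategy is optimal.

Otherwise, compute a deterministic memoryless strategy that maximizes the probability of reaching $\bot$ in the product of the MDP with $\A_t$~\cite[Chap.~10]{BK}. It minimizes the probability of $L(\A_t)$. It also induces a finite MC, in which $L_t$ and $L(\A_t)$ have equal probability by \cref{prop:correct}(1). Since $L(\A_t)\subseteq L_t$, no strategy gives $L_t$ a smaller probability.

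(2) If $t\notin A$, then $\A_t$ has no safe state. If $t\in A$, let $b'$ be the largest divisor of $b$ coprime to $q$. Then $b'$ is coprime to $pq$; let $k\le b$ be the multiplicative order of $p/q$ modulo $b'$. We have $(1-\lambda^k)t\in\Z[1/q]=\Z[\lambda]$, so $t$ has period $k$. As $J+1\le b$, \cref{prop:size} gives at most $2b\Delta_\lambda$ safe states.

By \cref{prop:correct}(3), $\A_t$ recognizes $L_t^{<\infty}$. It is shown in~\cite[Sec.~4.2]{BGRRV} that the finite-memory value of $L_t$ equals the value of $L_t^{<\infty}$ under unrestricted strategies. The latter is attained by a deterministic memoryless strategy in the product safety game~\cite{Condon}. This strategy guarantees at least as much for $L_t\supseteq L_t^{<\infty}$.
\end{proof}

\section{Conclusion}
For rational data, the only obstacle to solving the stochastic \TDS problem in polynomial time is the binary encoding of the rewards, and it arises as soon as there are three of them. Among real discount factors, the answer always lies in the field of the transition probabilities precisely for the hyperbolic ones.

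Two questions remain for non-hyperbolic discount factors. \Cref{thm:dichotomy}(2) does not exhibit a chain with \emph{rational} transition probabilities for which $\Pr_C(L_t)$ is irrational, and we do not know whether there is one. We also do not know whether $\Pr_C(L_t)>0$ is decidable in this case. The original \TDS problem is not settled by our results.

\begin{thebibliography}{99}
\bibitem{AB} G.~Alsmeyer and F.~Buckmann. Stability of perpetuities in Markovian environment. arXiv:1610.09965.
\bibitem{BK} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{BGRRV} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin and M.~Y.~Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
\bibitem{Boker} U.~Boker. Discounted-sum automata -- reductions between the universality problems. In \emph{EXPRESS/SOS}, EPTCS 458, pages 56--75, 2026.
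\bibitem{BHO} U.~Boker, T.~A.~Henzinger and J.~Otop. The target discounted-sum problem. In \emph{LICS}, 2015. Extended version: arXiv:2511.22979.
\bibitem{BV} E.~Breuillard and P.~P.~Varj\'u. Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. \emph{J. Anal. Math.}, 140, 2020.
\bibitem{CCZ} M.~Cadilhac, D.~Chistikov and G.~Zetzsche. Rational subsets of Baumslag--Solitar groups. In \emph{ICALP}, 2020.
\bibitem{Cassels} J.~W.~S.~Cassels. Global fields. In \emph{Algebraic Number Theory}. Academic Press, 1967.
\bibitem{Condon} A.~Condon. The complexity of stochastic games. \emph{Inf. Comput.}, 96, 1992.
\bibitem{Cook} S.~A.~Cook. A taxonomy of problems with fast parallel algorithms. \emph{Inf. Control}, 64, 1985.
\bibitem{GR} R.~Garbit and K.~Raschel. The generating function of the survival probabilities in a cone is not rational. arXiv:2111.05027.
\bibitem{JK} S.~Jaax and S.~Kiefer. On affine reachability problems. In \emph{MFCS}, 2020.
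\bibitem{Kenyon} R.~Kenyon. The construction of self-similar tilings. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{Mercat} P.~Mercat. Semi-groupes fortement automatiques. \emph{Bull. Soc. Math. France}, 141, 2013. arXiv:1112.1266.
\bibitem{Parry} W.~Parry. Intrinsic Markov chains. \emph{Trans. Amer. Math. Soc.}, 112, 1964.
\bibitem{Seneta} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 2nd edition, 1981.
\bibitem{Solomyak} B.~Solomyak. Pseudo-self-affine tilings in $\R^d$. arXiv:math/0510014.
\bibitem{TZX} R.~Tang, Y.~Zhang and Y.~Xia. Stateless affine reachability over the integers is PSPACE-complete. arXiv:2612.48561.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of \cref{lem:smooth}]
We approximate Lipschitz graphs over $U$ by lattice points, expand them, and approximate again by a local rule. The finitely many local patterns will be the states of the chain.

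Let $V_0$ consist of the archimedean places and the places with $|\theta|_v<1$. Then $\Gamma:=\mathcal O_{V_0}\subseteq\Lambda$ is a lattice in $U\times Z$, where $Z$ is the product of the archimedean completions with $|\theta|_v\ge1$. Note that $Z$ is a real normed vector space. Let $R$ be a covering radius of $\Gamma$. Write $x_U,x_Z$ for the components of $x$, and $B(\varrho)$ for the closed ball of radius $\varrho$ around $0$ in $U$.

Within this proof, put $\gamma:=\theta^N$ and $\beta:=\gamma^{-1}$. Then $\beta\Gamma\subseteq\Gamma$, and multiplication by $\beta$ does not increase norms on $Z$. On $U$ we have $\|\gamma u\|\le\|u\|/\kappa$, where $\kappa\to\infty$ as $N\to\infty$. Multiplication by $\beta$ scales the Haar measure $\vol$ of $U$ by a factor $M>1$.

\textbf{Step 1: sheets.}
The \emph{sheet} of a $1$-Lipschitz map $\varphi\colon U\to Z$ is
\[
X:=\{x\in\Gamma\mid\|x_Z-\varphi(x_U)\|\le2R\}.
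\]
Every sheet $X$ has the following two properties.
\begin{description}
\item[(S1)] Every $u\in U$ is within $R$ of $x_U$ for some $x\in X$. Indeed, any lattice point within $R$ of $(u,\varphi(u))$ lies in $X$.
\item[(S2)] For $x,y\in X$ we have $\|x-y\|\le\|x_U-y_U\|+4R$. Hence at most $\nu(\varrho)$ points of $X$ have their $U$-component in a given ball of radius $\varrho$, where $\nu(\varrho)$ is the number of points of $\Gamma$ of norm at most $2\varrho+4R$.
\end{description}

\textbf{Step 2: local interpolation.}
Let $\psi(u):=\max(0,2R-\|u\|)$. For a sheet $X$, define
\[
\varphi_X(u):=\frac{\sum_{x\in X}\psi(u-x_U)\,x_Z}{\sum_{x\in X}\psi(u-x_U)}.
\]
The sums are finite by (S2), and the denominator is at least $R$ by (S1). We claim that $\varphi_X$ is Lipschitz with constant $9\nu(3R)$.

Let $X$ be the sheet of $\varphi$. Each point with nonzero weight satisfies $\|x_Z-\varphi(u)\|\le4R$, so $\|\varphi_X(u)-\varphi(u)\|\le4R$. If $\|u-u'\|\ge R$, it follows that $\|\varphi_X(u')-\varphi_X(u)\|\le9\|u-u'\|$. If $\|u-u'\|\le R$, we use the identity
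\[
\varphi_X(u')-\varphi_X(u)=\frac{\sum_{x}\bigl(\psi(u'-x_U)-\psi(u-x_U)\bigr)\bigl(x_Z-\varphi_X(u)\bigr)}{\sum_x\psi(u'-x_U)}.
\]
A nonzero term of the numerator has $\|x_U-u\|\le3R$, hence $\|x_Z-\varphi_X(u)\|\le9R$. There are at most $\nu(3R)$ such terms, and $\psi$ is $1$-Lipschitz. This proves the claim.

The constant does not depend on $N$. Take any $N$ so large that $\kappa\ge9\nu(3R)$; in particular, $\kappa\ge9$. Then $u\mapsto\beta\varphi_X(\gamma u)$ is $1$-Lipschitz. Let $\Phi X$ be its sheet. For $w\in\Gamma$, the set $X+w$ is a sheet and $\varphi_{X+w}(u)=\varphi_X(u-w_U)+w_Z$. Since $\beta w\in\Gamma$, we obtain
\begin{equation}\label{eq:equiv}
\Phi(X+w)=\Phi X+\beta w.
\end{equation}

\textbf{Step 3: a finite graph.}
The \emph{parent} of $y\in\Phi X$ is the least $x\in X$, in the order of $K\subset\R$, such that $\|x_U-\gamma y_U\|\le R$. It exists by (S1) and (S2). We call $y$ a \emph{child} of $x$. By (S2), each point has finitely many children. The parent relation is compatible with the translations in~\eqref{eq:equiv}. The \emph{type} of $x\in X$ is
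\[
\tau(X,x):=\{w\in X-x\mid\|w_U\|\le4R\}.
\]
By (S2), there are finitely many types over all sheets.

The type of $x$ determines the set of pairs $(\gamma y-x,\tau(\Phi X,y))$, where $y$ ranges over the children of $x$. To see this, translate so that $x=0$. The type determines $\varphi_X$ on $B(2R)$, and hence all points $y\in\Phi X$ with $\|\gamma y_U\|\le2R$. A child of $0$ satisfies $\|\gamma y_U\|\le R$. All candidates for the parent of such a point belong to $\tau(X,0)$, so the children of $0$ are determined. The type of a child involves only points $y'\in\Phi X$ with $\|\gamma y'_U\|\le R+4R/\kappa\le2R$, so it is determined too.

We can thus define a finite graph on the types. It has one edge from $\tau(X,x)$ to $\tau(\Phi X,y)$, with label $\gamma y-x\in\Lambda$, for each child $y$ of $x$. Every label $d$ satisfies $\|d_U\|\le R$. Paths of length $j$ from $\tau(X,x)$ correspond bijectively to descendants $y\in\Phi^jX$ of $x$, and their sums telescope:
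\begin{equation}\label{eq:tele}
\sum_{i<j}d_i\gamma^i=\gamma^jy-x.
\end{equation}
The $U$-component of any finite or infinite sum of this form lies in $B(2R)$.

\textbf{Step 4: the graph has spectral radius at least $M$.}
Fix a sheet $X$, and let $X_j:=\{y\in\Phi^jX\mid\|\gamma^jy_U\|\le2R\}$. By (S1), the balls $y_U+B(R)$ with $y\in X_j$ cover $\beta^jB(R)$. Comparing measures gives $|X_j|\ge M^j$. By~\eqref{eq:tele}, the ancestor $x\in X$ of a point of $X_j$ satisfies $\|x_U\|\le4R$. So for each $j$, some type has at least $M^j/\nu(4R)$ outgoing paths of length $j$. The adjacency matrix therefore has spectral radius $\rho\ge M$.

\textbf{Step 5: the chain.}
Restrict the graph to a strongly connected component with spectral radius $\rho$, and let $\xi$ be a positive right eigenvector of its adjacency matrix for $\rho$. Following Parry~\cite{Parry}, give each edge from $s$ to $s'$ the probability $\xi(s')/(\rho\,\xi(s))$. This defines a balanced MC. Each of its paths of length $j$ has probability at most $cM^{-j}$, where $c:=\max\xi/\min\xi$.

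Start the chain in any state, and let $Y:=\sum_{i\ge0}d_i\gamma^i\in U$. If $Y\in u+\gamma^jB(R)$, then the sum of the first $j$ terms lies in $u+\gamma^jB(3R)$. By~\eqref{eq:tele} and (S2), at most $\nu(3R)$ paths of length $j$ have this property. Hence, for all $u$ and $j$,
\[
\Pr\bigl(Y\in u+\gamma^jB(R)\bigr)\le c\,\nu(3R)\,M^{-j}=c'\vol\bigl(\gamma^jB(R)\bigr),
\]
where $c':=c\,\nu(3R)/\vol(B(R))$. Adding to $Y$ an independent uniform point of $\gamma^jB(R)$ thus gives a random variable with density at most $c'$. These variables converge to $Y$ as $j\to\infty$. So the law of $Y$ is at most $c'\vol$ on open sets, and by regularity on all Borel sets. It therefore has a density bounded by $c'$.
\end{proof}

\end{document}
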